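\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ri}{R_{\mathrm{init}}}
\newcommand{\head}[1]{\smallskip\noindent{\bf[#1]:}}

\begin{document}
\title{Bandit-Based Mobile Charging with a Near-Unit Approximation Ratio and Cube-Root Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu et al.\ recently cast mobile wireless charging as a combinatorial bandit and obtained $O(\ln T)$ regret over $T$ rounds. Their benchmark is a fraction $\frac12-\frac1{2e}\approx0.316$ of the optimal utility. For $N$ sensors and $N_s$ slots per round, we give a polynomial-time scheme with $O(\ln T)$ regret against the fraction $1-(N-1)/N_s$. A loss of order $N/N_s$ is unavoidable unless P${}={}$NP. For strongly concave utilities that stay smooth at the battery cap, we then compete with the full continuous-time optimum. When the battery capacity is proportional to $N_s$, the regret is $\tilde O(T^{1/3}+\sqrt{VT}+T/N_s^2)$, where $V$ bounds the channel drift. Battery states may be adversarial, and no gap between schedules is assumed. The channel enters only through a condition number that is always finite. The known gap-free rate for combinatorial bandits is $\tilde O(\sqrt T+V^{1/3}T^{2/3})$. Lower bounds show that each of our three terms is necessary.
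\end{abstract}

\section{Introduction}

Wireless power transfer lets an Internet-of-Things network run without battery replacement. A mobile charger with an antenna array can serve a large field by choosing where to stop and where to point its beam. The energy delivered by each choice depends on a channel that is unknown and may drift. The charger must therefore learn while it charges, with only $N_s$ time slots for $N$ sensors in each of $T$ rounds.

Fu et al.~\cite{fu} formulated this task as the utility maximization charging (UMC) problem. Their main result \cite[Thm.~3]{fu} bounds the regret of their scheme UMCB by $O(\ln T/\Delta_{\min})$. The benchmark is $\frac12-\frac1{2e}$ times the optimum, and $\Delta_{\min}$ is the smallest positive shortfall of a schedule from it. Other work sharpens parts of this result but leaves three limitations.
{\bf 1)} The ratio stays a constant below one. Submodular maximization gives $1-1/e$~\cite{ccpv}. Without overflow, Poisson rounding gives a constant that depends on the utility, such as $0.773$ for the square root~\cite{ms,bff,flz}.
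{\bf 2)} The gap is fragile. Against the true optimum, a battery state near a tie between two schedules makes $\Delta_{\min}$ arbitrarily small. The gap-free bounds, including recent ones, have order $\sqrt T$~\cite{ad,wc,liu,zn}, and order $V^{1/3}T^{2/3}$ under total drift $V$~\cite{cwzz}.
{\bf 3)} Fast rates from curvature require a well-placed optimum. In the work closest to ours, Berthet and Perchet~\cite{bp} optimize one fixed function of the overall action frequencies. Their fast rates need its optimum to be interior to the simplex, or at a vertex with a gap. In KL-regularized bandits~\cite{ji}, the regularizer keeps the optimum interior. An optimal charging plan leaves most policies unused, and the set it uses changes with the battery states.

This paper removes the constant-factor loss and determines the cost of learning against the optimum itself. There are three challenges.
\begin{enumerate}
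\item {\bf[How to round]} Energy that reaches a full battery is lost, so the order of the slots matters as well as their numbers.
\item {\bf[How to learn]} An adversary can keep a policy on the verge of entering the optimal plan. That policy is then rarely sampled, although its value matters.
\item {\bf[How to forget]} Under curvature, the loss is quadratic in the size of a channel change. Large changes must be noticed much sooner than small ones.
\end{enumerate}
Our contributions are as follows.
\begin{itemize}
\item We obtain logarithmic regret with ratio $1-(N-1)/N_s$ for every admissible utility (Theorems~\ref{th:round} and~\ref{th:main}(a)). For $N=20$ and $N_s=1000$, the sizes used in~\cite{fu}, the ratio rises from $0.316$ to $0.981$. The order of the loss is optimal (Theorem~\ref{th:hard}).
\item On curved instances, the same scheme has learning regret $\tilde O(T^{1/3})$ against the continuous-time optimum, for every channel (Theorem~\ref{th:main}(b)). With an exact oracle and no overflow, it improves the $\sqrt T$ term of the true regret by a factor $\sqrt{N_s}$ for almost every channel (Theorem~\ref{th:main}(c)).
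\item A multi-window scheme pays only $\tilde O(\sqrt{VT})$ for drift (Theorem~\ref{th:drift}). Theorem~\ref{th:lower} gives matching lower bounds.
\end{itemize}

\section{Preliminaries, Models and Problem Formulation}

We first recall two tools, then describe the system and define the regret. We write $k=N_s$ and $a_+=\max\{a,0\}$. The notation $\tilde O$ hides logarithmic factors.

\subsection{Preliminaries}

\head{Hoffman constant} Let $\Gamma$ be a finite set, $Z=\{z\in\mathbb R_{\ge0}^{\Gamma}:\sum_jz_j=k\}$ and $P\in\mathbb R^{N\times\Gamma}$. By Hoffman's theorem~\cite{hoffman}, there is a least finite $H(P)$ with the following property. Whenever $\{y\in Z:Py\ge v\}$ is nonempty, every $z\in Z$ has a point $z^*$ in this set with
\begin{equation}\label{eq:hoff}
\|z-z^*\|_1\le H(P)\,\|(v-Pz)_+\|_2 .
\end{equation}
The constant does not depend on $v$. By scaling, it does not depend on $k$.

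\head{Testing inequality} Suppose two bandit environments differ only in the mean of one Gaussian reading of variance $\sigma^2$, by an amount $\epsilon$. If that reading is taken $n$ times in expectation in the first environment, the divergence between the laws of the histories is $n\epsilon^2/(2\sigma^2)$~\cite[Lemma~15.1]{ls}. If this is at most $1/8$, Pinsker's inequality shows that the two probabilities of any event differ by at most $1/4$.

\subsection{System Model}

\head{Charger} A policy $j\in\Gamma=L\times\mathcal M$ consists of a location $l(j)\in L$ and a code word. A schedule $S=(j_1,\dots,j_k)$ is fixed before each round. Its count vector $z(S)\in Z$ records how often each policy occurs.

\head{Channel} In round $t$, one slot of policy $j$ gives sensor $i$ mean energy $p_{ij,t}\in[0,1]$. The matrices $P_t=(p_{ij,t})$ are unknown and fixed in advance. They satisfy $\sum_{t\ge2}\|P_t-P_{t-1}\|_{\max}\le V\le T$. The channel is stationary if $P_t=P$ for all $t$.

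\head{Feedback} As in the regret proof of~\cite{fu}, a slot at location $l$ yields a reading of $p_{ij,t}$ for every $i$ and every $j$ with $l(j)=l$. Given everything before the slot, each reading error is centered and $\sigma$-sub-Gaussian, with $\sigma>0$ known. Readings in $[0,1]$ have $\sigma=1/2$. If only the code word in use can be measured, each policy is treated as its own location.

\head{Sensors} Before each round, the charger sees a context consisting of the initial energies $x_i$ and the per-slot consumptions $c_i$. These satisfy $0\le kc_i\le x_i\le Q$, where $Q$ is the battery capacity. We put $C_i=x_i-kc_i$. An adversary who knows the past may choose the contexts. The rates $c_i=x_i/(\zeta k)$ analyzed in~\cite{fu} are covered for every $\zeta\ge1$.

\subsection{Problem Formulation}

\begin{Definition}{\bf[Utility]}
A utility is a non-decreasing, concave, $B$-Lipschitz function $U:[0,Q]\to\mathbb R_{\ge0}$. We put $G=NB$.
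\end{Definition}

Following the proofs in~\cite{fu}, we compute rewards from mean energies and discard overflow.

\noindent\textbf{\emph{Objective:}}
\[
\max_S\ r(S;P)=\sum_{i=1}^N\big[U(q_i^k)-U(C_i)\big]
\]
\textbf{\emph{Subject to:}}
\begin{equation}\label{eq:dyn}
q_i^0=x_i,\qquad q_i^n=\min\{Q,\ q_i^{n-1}-c_i+p_{ij_n}\}\quad(1\le n\le k).
\end{equation}
Let $\OPT(P)$ be the optimal value. If $Y_i(m)$ is the energy sent to sensor $i$ in the last $m$ slots, unrolling~\eqref{eq:dyn} gives
\begin{equation}\label{eq:unroll}
q_i^k=\min\Big\{C_i+Y_i(k),\ \min_{0\le m<k}\big(Q-mc_i+Y_i(m)\big)\Big\}\ \ge\ C_i .
\end{equation}
The continuous-time relaxation is
\[
f(z;P)=\sum_i\big[U(\min\{Q,C_i+(Pz)_i\})-U(C_i)\big],\qquad \UB(P)=\max_{z\in Z}f(z;P).
\]
By~\eqref{eq:unroll}, $r(S;P)\le f(z(S);P)$, so $0\le\OPT\le\UB\le Gk$. Both $r$ and $f$ are non-decreasing in $P$. If the entries of each column $j$ rise by at most $b_j$, then $f(z;P)$ rises by at most $G\,b^\top z$, and $r(S;P)$ by at most $G\,b^\top z(S)$.

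\head{Regret} With $\OPT_t$ and $\UB_t$ taken in the context and channel of round $t$, let
\[
R_\alpha(T)=\mathbb E\sum_{t\le T}\big[\alpha\OPT_t-r(S_t;P_t)\big],\qquad
R_{\UB}(T)=\mathbb E\sum_{t\le T}\big[\UB_t-r(S_t;P_t)\big].
\]
Thus $R_\alpha\le R_1\le R_{\UB}$ for $\alpha\le1$. Fu et al.\ bound $R_\alpha$ for $\alpha=\frac12-\frac1{2e}$.

\begin{Definition}{\bf[Curved instance]}
An instance is curved if $0<\mu\le-U''\le\beta$ on $[0,Q]$ and every context satisfies one of the following:

(C1) $x_i+k<Q$ for all $i$;

(C2) $U'(Q)=0$, and $x_i\le Q-2N$ for all $i$.

\noindent For such an instance, we put $\delta_0=\beta N^3/2$.
\end{Definition}

Under (C1), no battery can fill, and $r(S;P)=f(z(S);P)$. Under (C2), overflow is allowed, as with $U(q)=2q/Q-(q/Q)^2$. In both cases, $a\mapsto U(\min\{Q,a\})$ has the $\beta$-Lipschitz derivative $U'(\min\{Q,a\})$ on $[C_i,C_i+k]$.

\section{Time Discretization}

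We take the grid of locations as given and turn a continuous-time plan into a schedule. The slots are assigned backwards by Adams's apportionment method~\cite{by}.

For $z\in Z$, the schedule $\mathrm{Spread}(z)$ fills slots $k,k-1,\dots,1$ in this order. Each slot goes to a policy $j$ with $z_j>0$ that minimizes $n_j/z_j$, where $n_j$ counts the slots that $j$ has received so far. The {\bf A}pportionment {\bf U}tility {\bf A}lgorithm (AUA) applies this rule to two plans.

\begin{algorithm}[h]
\renewcommand{\thealgorithm}{AUA}
\caption{: Apportionment Utility Algorithm}
\begin{algorithmic}[1]
\REQUIRE A context and a matrix $P$.
\STATE Find a maximizer $z$ of $f(\cdot;P)$ on $Z$ with at most $N$ nonzero entries.
\STATE Round $z$ down. Give the remaining slots, one each, to the fractional entries where a supergradient of $f$ at $z$ is largest. Call the result $z'$.
\RETURN whichever of $\mathrm{Spread}(z)$ and $\mathrm{Spread}(z')$ has the larger $r(\cdot;P)$.
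\end{algorithmic}
\end{algorithm}

For Line~1, take any maximizer $y$ and find a basic optimal solution of the linear program $\min\{\sum_jv_j:Pv\ge Py,\ v\ge0\}$. It has at most $N$ nonzero entries and sum at most $k$. Add the unused time to a nonzero entry, or to any entry if $v=0$. This does not decrease $f$.

AUA thus solves one concave program and one linear program. Polynomial time suffices to solve the former within an additive error $\xi$. The proofs below use only the value of $z$, and this error adds at most $2\xi$ to the regret of each round. We therefore suppress it.

\begin{theorem}\label{th:round}
Let $S$ be the output of AUA, and let $\alpha_*=(1-(N-1)/k)_+$.

(a) For every utility, $r(S;P)\ge\alpha_*\UB(P)$.

(b) On a curved instance, $r(S;P)\ge\UB(P)-2\delta_0$. Moreover, $r(S;P')\ge f(z(S);P')-\delta_0$ for every $P'\in[0,1]^{N\times\Gamma}$.
\end{theorem}

\begin{proof}
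Let $z\in Z$ have at most $N$ nonzero entries. Let $n_j(m)$ count the occurrences of $j$ in the last $m$ slots of $\mathrm{Spread}(z)$. Put $\tau=\min_{j:z_j>0}n_j(m)/z_j$.

This minimum never decreases as slots are filled, and a policy attains it whenever it is chosen. Hence $n_j(m)\le\tau z_j+1$ on the support, while a minimizer has $n_j(m)=\tau z_j$. Summing gives $m\le\tau k+N-1$, so
\begin{equation}\label{eq:adams}
n_j(m)\ge(m-N+1)\,z_j/k\qquad\text{for all $j$ and $m$}.
\end{equation}

(a) We may assume $k\ge N$. Fix a sensor, drop its index, and let $h=\min\{Q-C,(Pz)_i\}$. In $\mathrm{Spread}(z)$, Eq.~\eqref{eq:adams} and $Y(m)\ge0$ give $Y(m)\ge(m-N+1)h/k$. Since $kc\le Q-C$,
\[
Q-mc-C\ge(1-m/k)(Q-C)\ge(1-m/k)h .
\]
Every term in~\eqref{eq:unroll} is therefore at least $C+\alpha_*h$. By concavity, $U(q^k)-U(C)\ge\alpha_*[U(C+h)-U(C)]$. Summing over sensors proves (a).

(b) We prove the second claim for $\mathrm{Spread}(z)$ with any $z$ of support at most $N$. This covers both candidates in Line~3. The claim is immediate under (C1), so assume (C2).

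The numbers $n_j(m)-mz_j/k$ sum to zero. By~\eqref{eq:adams}, their negative parts sum to at most $N$. Under $P'$, we thus have $|Y(m)-my/k|\le N$, where $y=(P'z)_i$. It follows that
\[
Q-mc+Y(m)\ge\min\{Q,\ Q+y-kc\}-N\ge\min\{Q-N,\ C+Y(k)\}.
\]
The last step uses $Q-kc=C+(Q-x)\ge C+2N$ and $y\ge Y(k)-N$. Compared with $f$ at the same count vector, each sensor loses at most $U(Q)-U(Q-N)\le\beta N^2/2$. This proves the second claim.

For the first claim, $z'$ maximizes the linear function $\nabla f(z)^\top y$ over $y\in Z$ with $\lfloor z\rfloor\le y\le\lceil z\rceil$. So $\nabla f(z)^\top(z'-z)\ge0$. Also $|(P(z'-z))_i|\le N$ for each $i$, and smoothness gives $f(z';P)\ge f(z;P)-\delta_0$.

The schedule $\mathrm{Spread}(z')$ has count vector $z'$, because it always chooses a policy with $n_j<z'_j$. The second claim now gives $r(\mathrm{Spread}(z');P)\ge\UB(P)-2\delta_0$.
\end{proof}

{\bf The next theorem shows that the order of the loss in part (a) is optimal.}

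\begin{theorem}\label{th:hard}
There is $\gamma>0$ with the following property. For every polynomially bounded, polynomial-time computable $k=k(N)\ge N$, it is NP-hard to find a schedule of reward at least $(1-\gamma N/k)\OPT$. This holds even when $P$ is known, $U(q)=q$ and all $c_i=0$.
\end{theorem}

\begin{proof}
Petrank~\cite{petrank} gives $\gamma_0>0$ for which the following is NP-hard. Given triples on $3m$ elements, with $\nu$ the largest number of disjoint triples, distinguish $\nu=m$ from $\nu\le(1-\gamma_0)m$.

Take $N=3m+1$ and $Q=k$. Each element is a sensor with initial energy $Q-1/3$, and one extra sensor starts empty. Each triple is a policy that sends $1/3$ to each of its elements. One extra policy sends $5/6$ to the extra sensor.

A slot of the extra policy earns $5/6$. A slot of a triple earns $1$ if the triple is disjoint from all earlier ones, and at most $2/3$ otherwise. Hence $\OPT=(5k+\nu)/6\le k$.

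If $\nu=m$, a schedule with the stated ratio earns at least $(5k+m)/6-4\gamma m$. For $\gamma=\gamma_0/25$, this exceeds $(5k+(1-\gamma_0)m)/6$ and separates the two cases.
\end{proof}

\section{Bandit-based Schemes for UMC}

We first show that, on curved instances, the oracle loses only a second-order amount when it is given a wrong matrix. We then treat stationary and drifting channels.

\subsection{Property Analysis of the Oracle}

For a curved instance and a number $H\ge H(P)$, put
\[
A=GH+\beta k\sqrt N,\qquad K=4A^2/\mu .
\]
These constants do not depend on the context. The next lemma uses two classical ideas: Hoffman's bound yields quadratic growth~\cite{bsh}, and quadratic growth makes optimizers stable~\cite{bs}. We separate the error into a uniform part $\eta$, which costs $\eta^2$, and an upward part $b$, which is charged only to the slots played.

\begin{lemma}\label{lem:stab}
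Consider a context of a curved instance. Let $\eta,b_j,\delta\ge0$, let $z\in Z$, and let $\hat P\in[0,1]^{N\times\Gamma}$ satisfy
\begin{equation}\label{eq:sand}
p_{ij}-\eta\le\hat p_{ij}\le p_{ij}+\eta+b_j\qquad\text{for all }i,j.
\end{equation}

(i) If $f(z;\hat P)\ge\UB(\hat P)-\delta$, then $\UB(P)-f(z;P)\le2\delta+2G\,b^\top z+K\eta^2$.

(ii) Suppose that $f(\cdot;P)$ has a unique maximizer. Let $z'\in Z$ satisfy $f(z';P)\ge\UB(P)-\delta$ and $f(z';\hat P)\le f(z;\hat P)$. Then
\[
f(z';P)-f(z;P)\le2G\,b^\top z+K\eta^2+\eta\sqrt{8K\delta}.
\]
\end{lemma}

\begin{proof}
\emph{Growth.} Let $q(y)=\min\{Q,C+Py\}$, taken entrywise. Fix a maximizer $z^\circ$ of $f(\cdot;P)$, and put $q^*=q(z^\circ)$ and $d(y)=\|q(y)-q^*\|_2$. For $\theta\in(0,1)$, we have $q((1-\theta)z^\circ+\theta y)\ge(1-\theta)q^*+\theta q(y)$. Monotonicity and strong concavity of $U$ give
\[
\UB(P)\ge(1-\theta)\UB(P)+\theta f(y;P)+\tfrac\mu2\theta(1-\theta)d(y)^2 .
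\]
Rearranging and letting $\theta\to0$ yields
\begin{equation}\label{eq:grow}
\UB(P)-f(y;P)\ge\tfrac\mu2\,d(y)^2 .
\end{equation}
Every point of $Z$ whose image under $P$ is at least $q^*-C$ is a maximizer, and $z^\circ$ is such a point. Also $(q^*-C-Py)_+\le|q^*-q(y)|$ entrywise. By~\eqref{eq:hoff}, each $y\in Z$ has a maximizer $y^*$ with $\|y-y^*\|_1\le H\,d(y)$.

\emph{Perturbation.} Put $\tilde p_{ij}=\min\{\hat p_{ij},p_{ij}+\eta\}$ and $E=\tilde P-P$, so that $\|E\|_{\max}\le\eta$. Let $g_i=U'(q_i^*)$ and
\[
D(y)=f(y;\tilde P)-f(y;P)=\sum_i(Ey)_i\int_0^1U'\big(\min\{Q,\,C_i+(Py)_i+\theta(Ey)_i\}\big)\,d\theta .
\]
Here $|(Ey)_i|\le k\eta$, and the integrand is within $\beta(|q_i(y)-q_i^*|+\theta k\eta)$ of $g_i$. Therefore
\[
|D(y)-g^\top Ey|\le\beta k\sqrt N\,\eta\,d(y)+\beta Nk^2\eta^2/2 .
\]
Moreover, $|g^\top E(y-y^*)|\le GH\eta\,d(y)$ and $\beta Nk^2\le A^2/\beta\le A^2/\mu$. Together these give
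\begin{equation}\label{eq:D}
|D(y)-g^\top Ey^*|\le A\eta\,d(y)+A^2\eta^2/(2\mu).
\end{equation}

\emph{Comparison.} In case (i), set $z'=z^*$, so that $d(z')=0$ by~\eqref{eq:grow}. In both cases, $z$ and $z'$ then have the same associated maximizer. We have $f(z';\tilde P)\le f(z';\hat P)$ and $f(z;\tilde P)\ge f(z;\hat P)-G\,b^\top z$. Applying~\eqref{eq:D} to $z$ and $z'$, the difference $R=f(z';P)-f(z;P)$ satisfies
\begin{equation}\label{eq:cmp}
R\le f(z';\hat P)-f(z;\hat P)+G\,b^\top z+A\eta\big(d(z)+d(z')\big)+A^2\eta^2/\mu .
\end{equation}
We may assume $R\ge0$. Note that $A\eta\sqrt{2R/\mu}\le R/2+A^2\eta^2/\mu$.

In case (i), the first difference in~\eqref{eq:cmp} is at most $\delta$, and $d(z)\le\sqrt{2R/\mu}$ by~\eqref{eq:grow}. In case (ii), that difference is at most zero, and~\eqref{eq:grow} gives $d(z)+d(z')\le\sqrt{2R/\mu}+2\sqrt{2\delta/\mu}$. Solving~\eqref{eq:cmp} for $R$ proves both claims.
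\end{proof}

Let $S$ be the output of AUA on a matrix $\hat P$ that satisfies~\eqref{eq:sand}. By Theorem~\ref{th:round}(b), $f(z(S);\hat P)\ge r(S;\hat P)\ge\UB(\hat P)-2\delta_0$ and $r(S;P)\ge f(z(S);P)-\delta_0$. Lemma~\ref{lem:stab}(i) then gives
\begin{equation}\label{eq:master}
\UB(P)-r(S;P)\le5\delta_0+2G\,b^\top z(S)+K\eta^2 .
\end{equation}

\subsection{Mapping to Bandit}

\head{Arms} The base arms are the policies, and the super arms are the schedules. Let $z_{l,t}$ be the number of slots spent at location $l$ in round $t$.

\head{Confidence radius} Put
\[
\lambda=2\sigma^2\ln(2N|\Gamma|kT^3),\qquad \rho(n)=\min\{1,\sqrt{\lambda/n}\},\qquad\rho(0)=1 .
\]
Empirical means are clipped to $[0,1]$, and are set to zero if there are no readings. Our bounds use the constants
\[
\Psi=G|L|\lambda,\qquad \Ri=5Gk|L| .
\]

\begin{lemma}\label{lem:conf}
(i) With probability at least $1-1/T$, the following event $\mathcal E$ holds. For every entry $(i,j)$ and every interval of rounds containing $n\ge1$ readings of it, the average reading error is at most $\sqrt{\lambda/n}$ in absolute value.

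(ii) Let $I$ be an interval of rounds, and suppose $n_t\ge\sum_{\tau\in I,\tau<t}z_{l,\tau}$ for $t\in I$. Then, for every $\epsilon>0$,
\[
\sum_{t\in I}z_{l,t}\,(\rho(n_t)-\epsilon)_+\le k+\lambda/\epsilon .
\]
\end{lemma}

\begin{proof}
(i) Fix the entry, a starting round and $n\le kT$. Sum the first $n$ errors from that round on, padding with zeros if necessary. Stopping the exponential supermartingale shows that this sum is $\sigma\sqrt n$-sub-Gaussian. It exceeds $\sqrt{\lambda n}$ in absolute value with probability at most $2e^{-\lambda/(2\sigma^2)}$. A union bound over the $N|\Gamma|kT^2$ choices proves the claim.

(ii) The function $\phi=(\rho-\epsilon)_+$ is non-increasing and at most one. With $m_t=\sum_{\tau\in I,\tau<t}z_{l,\tau}$,
\[
z_{l,t}\,\phi(n_t)\le z_{l,t}\,\phi(m_t)\le k\big(\phi(m_t)-\phi(m_{t+1})\big)+\int_{m_t}^{m_{t+1}}\phi .
\]
The first terms telescope to at most $k$. Finally, $\int_0^\infty\phi\le\int_0^{\lambda/\epsilon^2}(\sqrt{\lambda/n}-\epsilon)\,dn=\lambda/\epsilon$.
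\end{proof}

The complement of $\mathcal E$ adds at most $Gk$ to any expected regret.

\subsection{AUCB Charging Schemes}

\subsubsection{AUCB}
The stationary scheme is the usual optimistic one~\cite{wc,fu}, with AUA as its oracle. It does not need to know $H$ or any gap.

\begin{algorithm}[h]
\renewcommand{\thealgorithm}{AUCB}
\caption{: Apportionment with Upper Confidence Bounds}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Compute $n_{l,t}=\sum_{\tau<t}z_{l,\tau}$ and the empirical means $\bar p_{ij}$.
\STATE Set $\hat p_{ij}=\min\{1,\ \bar p_{ij}+\rho(n_{l(j),t})\}$.
\STATE Play the schedule that AUA returns for $\hat P$ and the current context.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call $P$ \emph{generic} if every set of at most $N+1$ of its columns is affinely independent. Almost every matrix is generic.

\begin{theorem}\label{th:main}
Let the channel be stationary, and take $H=H(P)$.

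(a) For every utility and every $0\le\alpha\le\alpha_*$, AUCB satisfies
\[
R_\alpha(T)\le\Ri+\min\Big\{\frac{16Gk\Psi}{\Delta_{\min}},\ 4\sqrt{Gk\Psi T}\Big\}.
\]
Here $\Delta_{\min}$ is the infimum of the positive values of $\alpha\OPT-r(S;P)$, over all schedules and all contexts that can occur.

(b) On every curved instance, AUCB satisfies
\[
R_{\UB}(T)\le\Ri+8\,(\Psi^2KT)^{1/3}+5\delta_0T .
\]

(c) Suppose also that every context satisfies (C1) and that $P$ is generic. If AUA is replaced by an exact maximizer of $r(\cdot;\hat P)$, then
\[
R_1(T)\le\Ri+8\,(\Psi^2KT)^{1/3}+12\,(K\delta_0)^{1/4}\sqrt{\Psi T}.
\]
\end{theorem}

\begin{proof}
Work on $\mathcal E$, where $p_{ij}\le\hat p_{ij}\le p_{ij}+2\rho(n_{l(j),t})$. For any $\epsilon>0$, Eq.~\eqref{eq:sand} holds with $\eta=2\epsilon$ and $b_j=2(\rho(n_{l(j),t})-\epsilon)_+$. Write $W_t=G\,b^\top z(S_t)$. Lemma~\ref{lem:conf}(ii) gives
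\begin{equation}\label{eq:W}
\sum_tW_t\le2Gk|L|+2\Psi/\epsilon .
\end{equation}

(a) Optimism and Theorem~\ref{th:round}(a) give $\alpha\OPT_t\le r(S_t;\hat P)$. The shortfall $\Delta_t=\alpha\OPT_t-r(S_t;P)$ is therefore at most $2Gk\epsilon+W_t$. Choosing $\epsilon=\sqrt{\Psi/(GkT)}$ proves the second bound.

For the first bound, assume $0<\Delta_{\min}<\infty$, since otherwise there is nothing to prove. Choose $\epsilon=\Delta_{\min}/(4Gk)$. A positive $\Delta_t$ is at least $\Delta_{\min}$, so $\Delta_t\le\Delta_t/2+W_t$. Thus $\Delta_t\le2W_t$ in every round, and~\eqref{eq:W} applies.

(b) By~\eqref{eq:master} and~\eqref{eq:W}, the regret on $\mathcal E$ is at most
\[
5\delta_0T+4Gk|L|+4\Psi/\epsilon+4KT\epsilon^2 .
\]
Choose $\epsilon=\epsilon_1=(\Psi/(KT))^{1/3}$.

(c) We first show that $f(\cdot;P)$ has a unique maximizer. By~\eqref{eq:grow} and (C1), any two maximizers have the same image under $P$. Their midpoint is also a maximizer. Hence every column used by either one maximizes the inner product with $g=(U'(q_i^*))_i$. This vector is nonzero because $q_i^*<Q$, so these columns lie in a hyperplane. By genericity, there are at most $N$ of them, and they are affinely independent. The two maximizers therefore coincide.

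Now apply Lemma~\ref{lem:stab}(ii), with $z=z(S_t)$ and $z'$ the count vector of an optimal schedule. Theorem~\ref{th:round}(b) allows $\delta=2\delta_0$. The regret on $\mathcal E$ is at most
\[
4Gk|L|+4\Psi/\epsilon+4KT\epsilon^2+8T\epsilon\sqrt{K\delta_0}.
\]
Choose $\epsilon=\min\{\epsilon_1,\epsilon_2\}$, where $\epsilon_2=\sqrt{\Psi/T}\,(K\delta_0)^{-1/4}$, and use $1/\epsilon\le1/\epsilon_1+1/\epsilon_2$.
\end{proof}

For readings in $[0,1]$, the logarithmic term in (a) is $8N^2B^2k|L|\ln(2N|\Gamma|kT^3)/\Delta_{\min}$. This has the form of the UMCB bound, at the larger ratio.\footnote{The bound printed in~\cite{fu} has $N$ in place of $N^2$. Its proof subtracts the gap threshold once per sensor, which requires dividing that threshold by $N$. This correction gives $N^2$.}

Short rounds are covered by known results. Allow any set of slot--policy pairs in~\eqref{eq:dyn}, adding the energies within each slot. Each $q_i^n$ is then monotone and submodular, by induction on $n$, and so is $r$. Schedules are the bases of a partition matroid. For such problems, a deterministic polynomial-time algorithm attains $1-1/e-\epsilon$ for any fixed $\epsilon>0$~\cite{bf}. The proof of (a) uses only the ratio of the oracle. Playing the better of the two schedules under $\hat P$ thus extends (a) to all $\alpha\le\max\{0.63,\alpha_*\}$.

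\subsubsection{AUCB-MW}
For drifting channels, we use {\bf M}ultiple {\bf W}indows, with a tolerance that halves whenever the window doubles. The estimates are combined in the manner of Lepski~\cite{lepski}. Checking for changes at several scales is an idea of Auer, Gajane and Ortner~\cite{ago}. As in~\cite{fu}, the budget $V$ is known.

For $T\ge2$, put $w=\lceil\min\{T,\sqrt{T/V}\}\rceil$ and $J=\lceil\frac13\log_2T\rceil$. In round $t$, AUCB-MW proceeds as follows.
\begin{enumerate}
\item For $m=1,\dots,J$, use the preceding $2^mw$ rounds, or all of them if there are fewer. Compute the slot counts $n_l^m$ and the empirical means $\bar p_{ij}^m$.
\item Let $I_{ij}^m$ be the set of points of $[0,1]$ within $\rho(n_{l(j)}^m)+2^{-m}$ of $\bar p_{ij}^m$. Project $0$ successively onto $I_{ij}^J,I_{ij}^{J-1},\dots,I_{ij}^1$, and call the result $\check p_{ij}$.
\item Put $e_{l,t}=\max_m(\rho(n_l^m)-2^{-m})_+$ and $\hat p_{ij}=\min\{1,\check p_{ij}+2e_{l(j),t}\}$. Play the output of AUA on $\hat P$.
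\end{enumerate}

\begin{theorem}\label{th:drift}
On every curved instance, with $H=\max_tH(P_t)$, AUCB-MW satisfies
\[
R_{\UB}(T)\le5\delta_0T+O\Big((\Ri+\Psi+K)\big(T^{1/3}+\sqrt{VT}\,\ln T\big)\Big),
\]
where the hidden constant is absolute.
\end{theorem}

\begin{proof}
Let $v_{t,m}$ be the sum of $\|P_\tau-P_{\tau-1}\|_{\max}$ over $\tau\ge2$ with $t-2^mw<\tau\le t$. It is non-decreasing in $m$. Hence the scales with $v_{t,m}\le2^{-m}$ form an initial segment $\{1,\dots,m_t\}$, where $m_t=0$ if the segment is empty.

Work on $\mathcal E$. Then $p_{ij,t}\in I_{ij}^m$ for all $m\le m_t$. After the projection onto $I_{ij}^{m_t}$, the error is at most the length of that interval. Later projections are onto intervals that contain $p_{ij,t}$, so they do not increase it. Thus
\[
|\check p_{ij}-p_{ij,t}|\le2e_{l(j),t}+\eta_t,\qquad\text{where }\eta_t=4\cdot2^{-m_t}.
\]
This is also true, trivially, when $m_t=0$. So~\eqref{eq:sand} holds for $P_t$, with $\eta=\eta_t$ and $b_j=4e_{l(j),t}$. By~\eqref{eq:master}, the regret on $\mathcal E$ is at most
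\begin{equation}\label{eq:mw}
5\delta_0T+8G\sum_{l,t}z_{l,t}e_{l,t}+K\sum_t\eta_t^2 .
\end{equation}

Since $\sum_tv_{t,m}\le2^mwV$, at most $4^mwV$ rounds have $v_{t,m}>2^{-m}$. These include all rounds with $m_t=m-1$. Therefore
\[
\sum_t\eta_t^2\le16\Big(T4^{-J}+\sum_{m=1}^J4^{1-m}\cdot4^mwV\Big)=16\,T4^{-J}+64\,JwV .
\]

For the middle term of~\eqref{eq:mw}, bound the maximum in $e_{l,t}$ by the sum over $m$. At scale $m$, cut the horizon into blocks of $2^mw$ rounds. The window of a round contains all earlier rounds of its block, so Lemma~\ref{lem:conf}(ii) applies to each block. For each location,
\[
\sum_tz_{l,t}e_{l,t}\le\sum_{m=1}^J\Big(\frac T{2^mw}+1\Big)(k+2^m\lambda)\le\frac Tw(k+J\lambda)+Jk+2^{J+1}\lambda .
\]
Finally, $T/w\le1+\sqrt{VT}$, $wV\le2\sqrt{VT}$, $J\le2^J\le2T^{1/3}$ and $T4^{-J}\le T^{1/3}$. Substituting into~\eqref{eq:mw} completes the proof.
\end{proof}

\subsection{Discussion on Multiple Mobile Chargers}

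With several chargers, a policy is a joint choice of locations and code words, as in~\cite{fu}. Our proofs assume no relation between the columns of $P$, so interference between beams is allowed. The ratio $\alpha_*$ does not change. The running time and the regret constants are those of the enlarged policy set.

\section{Performance Evaluation}

We evaluate the schemes against lower bounds. No simulations are reported.

\subsection{Evaluation Settings}

We fix a utility $u$ on $[0,\kappa]$ and set $Q=\kappa k$ and $U(q)=u(q/k)$. Increasing $k$ then divides the same physical round into finer slots. Let $s=\sigma/\sqrt k$ be the noise left after averaging over a whole round, and assume $s\le1$.

We treat $u$, $N$, $|\Gamma|$ and $H$ as constants. Then $G$ and $A$ have order $1/k$, while $\mu$, $\beta$ and $\delta_0$ have order $1/k^2$. Hence $K$ and $\Ri$ are $O(1)$, and $\Psi=\tilde O(s^2)$. Table~\ref{tab} lists the resulting rates, omitting additive constants.

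\begin{table}[h]
\centering
\caption{Gap-free regret on curved instances}\label{tab}
\begin{tabular}{lll}
\toprule
Setting & Earlier bound on $R_1$ (exact oracle) & This paper\\
\midrule
Stationary, polynomial time & $\tilde O(s\sqrt T)$, by the analysis of~\cite{wc} & $R_{\UB}=\tilde O\big((s^4T)^{1/3}+T/k^2\big)$\\
Stationary, as in Theorem~\ref{th:main}(c) & $\tilde O(s\sqrt T)$, by the analysis of~\cite{wc} & $R_1=\tilde O\big((s^4T)^{1/3}+s\sqrt{T/k}\big)$\\
Drift, $s=1$, polynomial time & $\tilde O(\sqrt T+V^{1/3}T^{2/3})$~\cite{cwzz} & $R_{\UB}=\tilde O\big(T^{1/3}+\sqrt{VT}+T/k^2\big)$\\
\bottomrule
\end{tabular}
\end{table}

The term $T/k^2$ is the cost of playing whole slots against a continuous-time benchmark. It is at most $T^{1/3}$ once $k\ge T^{1/3}$. For constant $\sigma$, the cube-root term is absorbed by the other terms. The first two rows then become $\tilde O(1+T/k^2)$ and $\tilde O(1+\sqrt T/k)$, compared with $\tilde O(1+\sqrt{T/k})$.

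\head{Hard family} Take $k\ge2$, $\kappa=4$ and $u(y)=4y-y^2/2$. There are two sensors and two policies, at different locations. Readings are independent Gaussians of variance $\sigma^2$. For parameters $\theta,\vartheta\in[\frac12,1]$, let
\[
P=\mathrm{diag}(1,\theta),\qquad x_1=(3-2\vartheta)k,\qquad x_2=2k,\qquad c_1=c_2=0 .
\]
These instances are curved, satisfy (C1), and are generic. They also have $H(P)\le4$. Indeed, if the set in~\eqref{eq:hoff} is nonempty, a point of $Z$ violates at most one of its two constraints. Moving time equal to at most twice the violation repairs it.

\subsection{Evaluation Results}

{\bf Every row of Table~\ref{tab} is tight up to logarithmic factors.}

\begin{theorem}\label{th:lower}
Let $T\ge8s^2$. For every scheme, each of the following holds on some instance of the hard family. The instance is stationary except in (ii), where $\theta$ varies within the budget $V$.

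(i) $R_{\UB}(T)\ge(s^4T)^{1/3}/64$.

(ii) $R_{\UB}(T)\ge\sqrt{VT}/1024$, provided that $s=1$ and $T^{-1/3}\le V\le T$.

(iii) $R_{\UB}(T)\ge T/(4k^2)$.

(iv) $R_1(T)\ge\max\{(s^4T)^{1/3},\,s\sqrt{T/k}\}/128$, provided that $T\ge4\sigma^2$.
\end{theorem}

For $V<T^{-1/3}$, we have $\sqrt{VT}<T^{1/3}$, so (i) covers the remaining range.

\begin{proof}
Let $a$ be the fraction of the slots given to policy 2. Up to an additive constant, the reward is
\begin{equation}\label{eq:quad}
F(a)=2(\theta-\vartheta)a-\tfrac12(1+\theta^2)a^2 .
\end{equation}
For $\theta\ge\vartheta$, its maximizer is $a^*=2(\theta-\vartheta)/(1+\theta^2)\in[0,1]$. A round then loses $\frac12(1+\theta^2)(a-a^*)^2$ against $\UB$.

\emph{A two-point bound.} Let $\vartheta=\frac12$, $0<\epsilon\le\frac12$ and $\ell\epsilon^3\le s^2$. Let $\mathcal R$ and $\mathcal R'$ be the expected losses against $\UB$ over $\ell$ rounds, for $\theta=\frac12$ and $\theta=\frac12+\epsilon$ respectively. We claim that
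\begin{equation}\label{eq:two}
\max\{\mathcal R,\mathcal R'\}\ge\ell\epsilon^2/64 .
\end{equation}
The first instance has $a^*=0$, and the second has $a^*\ge\epsilon$. Let $\mathcal A$ be the event that $a_t>\epsilon/2$ in at least $\ell/2$ rounds. The loss is at least $\ell\epsilon^2/16$ on $\mathcal A$ in the first instance, and off $\mathcal A$ in the second.

Suppose $\mathcal R<\ell\epsilon^2/64$. In the first instance, $\Pr(\mathcal A)\le1/4$, and Cauchy--Schwarz gives $\mathbb E\sum_ta_t\le\sqrt{2\ell\mathcal R}\le\ell\epsilon/4$. The divergence between the instances is thus at most $(k\ell\epsilon/4)\,\epsilon^2/(2\sigma^2)\le1/8$. So $\Pr(\mathcal A)\le1/2$ in the second instance, and $\mathcal R'\ge\ell\epsilon^2/32$. This proves~\eqref{eq:two}.

(i) Take $\ell=T$ and $\epsilon=(s^2/T)^{1/3}$.

(ii) Take $\ell=\lceil(T/V)^{3/4}\rceil\le T$ and $\epsilon=\frac12(V/T)^{1/4}$, so that $\ell\epsilon^3\le1/4$. In each of the $\lfloor T/\ell\rfloor$ complete blocks, draw $\theta$ independently and uniformly from $\{\frac12,\frac12+\epsilon\}$. Keep the last value in any remaining rounds. The drift is at most $\epsilon T/\ell\le V$.

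The history before a block is independent of its draw. By~\eqref{eq:two}, each block costs at least $\ell\epsilon^2/128$ on average. Some sequence of draws therefore has regret at least $T\epsilon^2/256=\sqrt{VT}/1024$.

(iii) Take $\theta=1$ and $\vartheta=1-1/(2k)$. Then $a^*=1/(2k)$, whereas $a$ is a multiple of $1/k$.

(iv) Take $\vartheta=\frac34-\frac{25}{64k}$, $\epsilon=\sigma/(2\sqrt T)\le\frac14$ and $\theta_\pm=\frac34\pm\epsilon$. As a function of $\theta$, the quantity $kF(1/k)$ vanishes at $\frac34$ and has derivative at least one. Also, $F(a)/a$ decreases in $a$. Against $\OPT$, a round thus loses at least $\epsilon a$ under $\theta_-$. Under $\theta_+$, it loses at least $\epsilon/k$ if $a=0$.

Suppose the regret under $\theta_-$ is below $\epsilon T/(8k)$. Policy 2 then receives at most $T/8$ slots in expectation. With probability at least $3/4$, it is absent from at least half of the rounds. The divergence is at most $(T/8)(2\epsilon)^2/(2\sigma^2)=1/16$, so this event has probability at least $1/2$ under $\theta_+$. The regret under $\theta_+$ is then at least $\epsilon T/(4k)$. Hence one of the two instances has $R_1\ge\epsilon T/(8k)=Y/16$, where $Y=s\sqrt{T/k}$.

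Now put $X=(s^4T)^{1/3}$, so that $Y^4=X^3\,T/k^2$. If $T/k^2>X/32$, then $Y\ge X/3$, and the claim follows. Otherwise, consider the instance from (i). Rounding $a^*$ shows that $\UB-\OPT\le1/(4k^2)$ there, so $R_1\ge X/64-T/(4k^2)\ge X/128$. The worse of the two instances proves (iv).
\end{proof}

\section{Conclusion}

We raised the benchmark for logarithmic regret in bandit-based charging from $\frac12-\frac1{2e}$ to $1-(N-1)/N_s$ of the optimum. No polynomial-time oracle can reduce the order of this loss unless P${}={}$NP. On curved instances, we determined the regret against the continuous-time optimum up to logarithmic factors. At unit noise per round, learning costs $T^{1/3}$, drift costs $\sqrt{VT}$, and whole slots cost $T/N_s^2$.

These fast rates depend on the Hoffman constant, which can be large when two policies are nearly identical. They do not cover a utility with positive slope at a battery cap that can be reached. We do not claim optimal dependence on $N$, $|L|$ or $H$. Adapting to an unknown drift budget remains open.

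\end{document}
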